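\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\FFD}{\mathsf{FFD}}
\newcommand{\FFDq}{\mathsf{FFDq}}
\newcommand{\OPT}{\mathsf{OPT}}

\title{Upper bounds for $\FFDq$ on all instances of $q$BP,\\ and its exact asymptotic ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $q$-times bin packing ($q$BP), each item of a multiset $D$ must be placed in $q$ different bins, and the number of bins is to be minimized. The algorithm $\FFDq$ sorts $D$ in non-increasing order and runs First Fit on the list $D_q$ that repeats $D$ $q$ times. The bound $\frac{11}{9}\OPT(D_q)+3q$ was known for it in some special cases, and $\frac{11}{9}\OPT(D_q)+\frac69$ was conjectured in general. We prove that every instance satisfies
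\[
\FFDq(D_q)\le \frac{11}{9}\OPT(D_q)+\frac{43}{36}\,q
\quad\text{and}\quad
\FFDq(D_q)\le \frac43\OPT(D_q)+\frac23 .
\]
We also give, for every $q$, an instance with $\FFDq(D_q)=2q$ and $\OPT(D_q)=\lfloor 3q/2\rfloor+1$. This refutes the conjecture and shows that the factor $11/9$ requires an additive term linear in $q$. The asymptotic ratio of $\FFDq$ is exactly $11/9$ for each fixed $q$, and exactly $4/3$ when $q$ is part of the input.
\end{abstract}

\tableofcontents

\section{Introduction}

An instance of \emph{$q$-times bin packing} consists of a bin capacity $S$, a nonempty multiset $D$ of items with sizes in $(0,S]$, and an integer $q\ge1$. We look for as few bins as possible, none of them overfull, such that
\begin{enumerate}
\item[C1:] no bin holds two copies of the same item, and
\item[C2:] every item is held by exactly $q$ bins.
\end{enumerate}
Baghel, Ravsky and Segal-Halevi \cite{BRS24,BRS26} introduced the problem as a model for sharing a limited electricity supply fairly among households.

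First Fit Decreasing ($\FFD$) takes the items from largest to smallest and puts each one into the earliest bin with enough room, opening a bin when there is none. Its generalization $\FFDq$ passes $q$ times over the sorted list and skips any bin that already holds a copy of the current item. We write $D_q$ for the repeated list. On the basis of experiments, it was conjectured in \cite{BRS24,BRS26} that
\begin{equation}\label{eq:conj}
\FFDq(D_q)\le \tfrac{11}{9}\OPT(D_q)+\tfrac69 .
\end{equation}
Baghel \cite{Bag26} gave the bound $\frac{11}{9}\OPT(D_q)+3q$ under restrictions on the item that opens the last bin. He asked whether it holds in the remaining cases and whether it is tight.

Our contributions are the following. The upper bounds hold for all $D$, $S$ and $q$.
\begin{itemize}
\item We remove the restrictions of \cite{Bag26} and reduce the additive term (Theorem~\ref{thm:119}):
\[
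\FFDq(D_q)\le \tfrac{11}{9}\OPT(D_q)+\tfrac{43}{36}\,q .
\]
\item We prove a bound whose additive term does not depend on $q$ (Theorem~\ref{thm:43}):
\[
\FFDq(D_q)\le \tfrac43\OPT(D_q)+\tfrac23 .
\]
This matters when $D$ is fixed and $q$ grows, since a term linear in $q$ then has the same order as the optimum.
\item We disprove \eqref{eq:conj}. In the first bound, the factor $11/9$ cannot be lowered, and the coefficient of $q$ cannot be lowered below $1/6$. In the second bound, the factor $4/3$ cannot be lowered (Corollary~\ref{cor:tight}).
\end{itemize}

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:def} fixes notation. Sections~\ref{sec:119} and~\ref{sec:43} prove the two upper bounds, independently of each other. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Literature Review}\label{sec:lit}

Johnson \cite{Joh73} proved $\FFD(D)\le\frac{11}{9}\OPT(D)+4$ and showed that the factor is optimal; see also \cite{JDU74}. The additive constant was brought down to $3$ by Baker \cite{Bak85} and to $1$ by Yue \cite{Yue91}. Its exact value $6/9$ is due to D\'osa \cite{Dos07} and to D\'osa, Li, Han and Tuza \cite{DLHT13}.

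For $q>1$, Baghel, Ravsky and Segal-Halevi \cite{BRS24} proved the bound $(1.5+\frac1{5q})\OPT(D_q)+3q$ for repeated First Fit with an arbitrary order of $D$. For $\FFDq$ they gave instances that need $\frac76\OPT(D_q)+1$ bins. The work closest to ours is \cite{Bag26}, which adapts Baker's proof. With $x$ denoting the first item of the last bin, it leaves open the range $S/5<x\le S/4$ and one subcase of the range $2S/11<x\le S/5$.

Applying the classical theorems to each pass compares $\FFDq(D_q)$ with $q\cdot\OPT(D)$, which can exceed $\OPT(D_q)$. The logarithmic integrality gap of Hoberg and Rothvoss \cite{HR17} bridges this difference only at the price of a logarithmic loss in every pass. We therefore argue directly, and our proofs use none of these theorems.

We do borrow several ideas. Weighting functions for $\FFD$ go back to \cite{Joh73,JDU74}. Table~\ref{tab:w} is a variant of Baker's tables, and the separate treatment of bins with a large item also follows \cite{Bak85}. Proposition~\ref{prop:weight} is weak duality for a configuration linear program \cite{GG61}. Section~\ref{sec:43} uses the standard coefficient reduction for knapsack inequalities (see \cite{CJP83}).

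\section{Definitions and Notations}\label{sec:def}

Items of equal size are regarded as different objects, and the same letter denotes an item and its size. The word \emph{precedes} refers to the fixed non-increasing order of $D$. For $P\subseteq D$, let $s(P)$ be its total size. We say that $P$ \emph{fits}, or is \emph{feasible}, if $s(P)\le S$. An item is \emph{large} if it exceeds $S/2$, and a bin with a large item is an \emph{$L$-bin}. Throughout,
\[
\lambda=\OPT(D_q)/q\ \ge 1 .
\]

\begin{proposition}\label{prop:weight}
Let $W$ assign nonnegative weights to the items of $U\subseteq D$. If every feasible subset of $U$ weighs at most $K$, then $W(U)\le K\lambda$. In particular, $s(D)\le S\lambda$, and if $D$ has $n$ items of which no $j+1$ fit together, then $\lambda\ge n/j$.
\end{proposition}
\begin{proof}
Give weight $0$ to the items outside $U$. By C1, each bin of an optimal packing weighs at most $K$. By C2, these bins weigh $qW(U)$ in total.
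\end{proof}

A \emph{round} is one pass of $\FFDq$ over $D$. The bins $B_1,\dots,B_m$ opened in a round are its \emph{new bins}. During that round, C1 never excludes an item from a new bin. Hence, at any moment of the round, the new bins form the $\FFD$ packing of the items that they hold. Every $\FFD$ packing has the following two properties.
\begin{enumerate}
\item[F1:] If $z\in B_j$ and $i<j$, then the items of $B_i$ that precede $z$ have total size greater than $S-z$.
\item[F2:] If $i<m$ and the first item of $B_i$ is at most $S/k$, then $B_i$ has $k$ items that precede all items of later bins.
\end{enumerate}
F1 says that $B_i$ rejected $z$, and F2 follows from F1.

\section{$\FFDq$ Upper Bound For All Cases}\label{sec:119}

\begin{theorem}\label{thm:119}
For every $D$ and every $q\ge1$,
\[
\FFDq(D_q)\le\tfrac{11}{9}\OPT(D_q)+\tfrac{43}{36}\,q .
\]
\end{theorem}

Proposition~\ref{prop:weight} lets us use a different weighting function in each round. The theorem follows by applying the next lemma to the new bins of each round and adding the $q$ inequalities.

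\begin{lemma}\label{lem:one}
If $\FFD$ packs $I\subseteq D$ into $m$ bins, then $36m\le44\lambda+43$.
\end{lemma}

The rest of this section proves the lemma. Assume $m\ge1$. Let $x$ be the first item of $B_m$, and delete all items after $x$. If $x$ is large, then all bins are $L$-bins and $m\le\lambda$. Otherwise, scale the sizes so that
\[
S=36+x .
\]
Every bin except $B_m$ then has size greater than $36$. Since all items are at least $x$, a feasible set $y_1\ge\dots\ge y_n$ satisfies
\begin{equation}\label{eq:36}
y_1+\dots+y_{n-1}\le36 .
\end{equation}

\paragraph{Case (a): $x\le8$.} Here $S\le44$, so $36(m-1)\le s(I)\le44\lambda$.

\paragraph{Case (b): $x>12$.} A non-large item gets weight $18$ if it exceeds $18$, and $12$ otherwise. A large item gets weight $36$ if it exceeds $36$, and $24$ otherwise. By \eqref{eq:36}, a feasible set has at most three items, and an item above $36$ must be alone. A feasible triple has no large item and at most one item above $18$. So feasible sets weigh at most $42$.

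A bin other than $B_m$ weighs at least $36$ unless it consists of two non-large items $y_1>18\ge y_2$. By F2 there is at most one such bin, and it weighs $30$. Since $B_m$ weighs at least $12$, we get $36m-30\le42\lambda$.

\paragraph{Case (c): $8<x\le12$.} Now $44<S\le48$. This case contains everything left open in \cite{Bag26}. We construct a weighting function $W$ on $I$ with the following properties.
\begin{enumerate}
\item[P1:] Every feasible set weighs at most $44$.
\item[P2:] Every $L$-bin weighs at least $36$.
\item[P3:] The other bins fall short of weight $36$ by at most $43$ in total.
\end{enumerate}
Together they give $36m-43\le W(I)\le44\lambda$.

Let $d$ be the smallest size in $(9,12]$ of the first item of a bin, and let $d=12$ if there is no such size. Table~\ref{tab:w} defines preliminary weights $W_0$ for the non-large items. An item $z$ with $W_0(z)=10$ has $4z\ge3z+d>S$, so $z>S/4>11$.

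\begin{table}[ht]
\centering
\begin{tabular}{c|c}
Region of $z$ & $W_0(z)$\\ \hline
$[x,d)$ & $8$\\
$[d,12]$ and $3z+d\le S$ & $9$\\
$[d,12]$ and $3z+d>S$ & $10$\\
$(12,S/3]$ & $12$\\
$(S/3,18]$ & $14$\\
$(18,S/2]$ & $18$
\end{tabular}
\caption{Preliminary weighting function for Case (c)}
\label{tab:w}
\end{table}

\begin{definition}
The \emph{room} of a large item $a$ is $S-a$. An $L$-bin is \emph{critical} if it consists of a large item with room greater than $18$ and exactly one other item, of size at most $S/3$.
\end{definition}

If there is no critical bin, put $W=W_0$ on the non-large items. Otherwise, let $\{a^*,p^*\}$ be the last critical bin, and put
\[
\gamma^*=S-a^*,\qquad \kappa=W_0(p^*)+1\in\{9,10,11,13\}.
\]
Set $W(z)=\kappa$ for $p^*\le z\le\gamma^*$, and $W(z)=W_0(z)$ for all other non-large $z$. Since $x$ was rejected by this bin,
\begin{equation}\label{eq:pstar}
p^*>\gamma^*-x>18-x .
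\end{equation}
Together with $p^*\ge x$, this gives $p^*>9$. Also, by F1,
\begin{equation}\label{eq:earlier}
\text{every item with size in $(p^*,\gamma^*]$ lies in an $L$-bin before $\{a^*,p^*\}$.}
\end{equation}

Thus, on non-large items, $W$ is nondecreasing, $W\le W_0+1$, and $W(z)=8$ for $z\le9$. Outside the $L$-bins we have $W\ge W_0$. If a critical bin exists, all items of size at most $18$ weigh at most $\kappa$.

Finally, for a large item $a$, let $M(a)$ be the largest weight of a subset of $I$ that fits in the room of $a$. Put $W(a)=44-M(a)$. The proof of P2 shows that $M(a)\le22$, so this weight is positive.

\begin{proof}[Proof of P1]
For sets with a large item, P1 holds by definition. Let $y_1\ge\dots\ge y_n$ be a feasible set of non-large items. By \eqref{eq:36}, $n\le5$. For $n\le2$ the weight is at most $36$.
\begin{itemize}
\item $n=3$. We have $y_2\le18$. If $y_1\le18$, the weight is at most $42$. Otherwise $y_2+y_3<S-18<2S/3$, so $y_3<S/3$. The weight is at most $18+13+13$ if there is a critical bin, and at most $18+14+12$ if there is none.

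\item $n=4$ and $y_1>18$. Then $y_2+y_3<18$, so $y_2<10$ and $y_3,y_4<9$. The weight is at most $18+10+8+8$.

\item $n=4$ and $y_1\le18$. If there is a critical bin and $\kappa\le11$, the weight is at most $4\cdot11$. Otherwise $W=W_0$ on sizes up to $12$. We have $y_3\le12$, and $W(y_3)=10$ forces $y_4\le S-3y_3<d$. Hence $W(y_3)+W(y_4)\le18$. Next, $y_1+y_2\le S-2x<2S/3$ gives $y_2<S/3$. So $W(y_1)+W(y_2)$ is at most $13+13$ with a critical bin, and at most $14+12$ without one.

\item $n=5$. Then $x\le y_5\le y_4\le9$, so it suffices to show that $y_1,y_2,y_3$ weigh at most $28$.

Suppose $y_3\le9$. If $y_1\le11$, they weigh at most $10+10+8$. If $y_1>11$, then $y_1+y_2<20$ gives $y_1<12$ and $y_2<9$, and they weigh at most $11+8+8$.

Suppose $y_3>9$. From $y_1+y_2+y_3\le36-x<28$ we get $y_1<10$, so all three have $W_0\le9$. If there is a critical bin, at most one of them is at least $p^*$, because $2p^*+9>45-2x\ge36-x$ by \eqref{eq:pstar}. They weigh at most $10+9+9$.\qedhere
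\end{itemize}
\end{proof}

\begin{proof}[Proof of P2]
Let $a$ be a large item with room $\gamma$. We must show that the other items in its bin weigh at least $M(a)-8$.

Since $\gamma<S/2<3x$, at most two items fit in the room. If $y\ge z$ do, then $y<S/2-x<S/3$ and $z<S/4$. Hence $W(y)\le13$ and $W_0(z)\le9$. If $W(z)=10$, then $\kappa=10$ and $W(y)=10$. It follows that $M(a)\le22$, and we are done if the other items in the bin weigh at least $14$. If $a$ is alone, then $\gamma<x$ and $M(a)=0$.

There remains a bin $\{a,p\}$ with $W(p)\le13$. It satisfies $\gamma<p+x$.

Suppose $\gamma\le18$. A single item in the room weighs at most $14\le W(p)+8$. A pair $y\ge z$ in the room has $y\le\gamma-x<p$ and $z\le9$, so it weighs at most $W(p)+8$.

Suppose $\gamma>18$. If $p\le S/3$, the bin is critical. If $p>S/3$, then $W(p)\le13$ implies that a critical bin exists and $p\in(p^*,\gamma^*]$, so \eqref{eq:earlier} applies. In both cases the bin is $\{a^*,p^*\}$ or an earlier one. Thus $\gamma\le\gamma^*$. As $p^*<\gamma$, F1 gives $p\ge p^*$, and so $W(p)=\kappa$. A single item in the room weighs at most $\kappa$. A pair $y\ge z$ in the room has $y\le\gamma^*-x<p^*$, so it weighs $W_0(y)+W_0(z)\le(\kappa-1)+9=W(p)+8$.
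\end{proof}

\begin{proof}[Proof of P3]
We may use $W_0$ in place of $W$. The bin $B_m$ falls short by at most $28$. Say that a bin, possibly $B_m$, has class 1, 2, 3, 4 or 5 according as its first item lies in
\[
(18,S/2],\quad (S/3,18],\quad (12,S/3],\quad (9,12]\quad\text{or}\quad(8,9].
\]
A bin $B\ne B_m$ has size greater than $36$. It therefore holds at least $2$, $3$, $3$, $4$ or $5$ items, respectively. In class 5 it weighs at least $40$.

Suppose $B$ is not the last bin of its class. In classes 1, 2 and 3, F2 gives weight at least $18+18$, $14+14+8$ and $12+12+12$. In class 4, a later bin starts with an item of size $d$. By F1 and F2, the items of $B$ preceding that item number at least three and have total size greater than $S-d$. If there are four or more, $B$ weighs at least $4\cdot9$. If there are three, the largest weighs $10$, and $B$ weighs at least $10+9+9+8$.

So, apart from $B_m$, only the last bins of classes 1--4 can fall short. We bound their weights, again using F2.
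\begin{itemize}
\item Class 1: at least $30$, since the bin has three items or its second item exceeds $12$. It is at least $32$ if class 2 is nonempty.
\item Class 2: at least $14+8+8$, and at least $14+12+8$ if class 3 is nonempty.
\item Class 3: at least $12+8+8$, and at least $12+9+9$ if class 4 is nonempty.
\item Class 4: at least $9+8+8+8$.
\end{itemize}
If class 3 is nonempty, classes 1 and 2 together fall short by at most $6$, and classes 3 and 4 by at most $9$. If class 3 is empty, these figures are $10$ and $3$. The total, including $B_m$, is at most $15+28=43$.
\end{proof}

This completes the proofs of Lemma~\ref{lem:one} and Theorem~\ref{thm:119}.

\section{$\FFDq$ Upper Bound Independent Of $q$}\label{sec:43}

\begin{theorem}\label{thm:43}
For every $D$ and every $q\ge1$,
\[
\FFDq(D_q)\le\tfrac43\OPT(D_q)+\tfrac23 .
\]
\end{theorem}

Here we cannot afford any additive loss per round. We use a potential function to divide the cost of the last bin of each round between that round and the next.

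If $D$ fits in one bin, then $\FFDq(D_q)=q=\OPT(D_q)$. Otherwise put $\tau=s(D)-S>0$. A set is feasible exactly when its complement has size at least $\tau$. Replace every size $z$ by $\min\{z,\tau\}$, and replace $S$ by the new total size minus $\tau$. We keep the order of the items, which is still non-increasing. The feasible sets are unchanged, and hence so are $\FFDq(D_q)$ and $\OPT(D_q)$. After scaling we may therefore assume, with $V=s(D)$, that
\begin{equation}\label{eq:norm}
S=48\qquad\text{and}\qquad 48+z\le V\le48\lambda\quad\text{for every item } z .
\end{equation}

One family of instances needs its own argument.

\begin{lemma}\label{lem:exc}
Theorem~\ref{thm:43} holds if $D$ has exactly two large items, the other items fit together, and $\lambda<9/4$.
\end{lemma}
\begin{proof}
A round opens at most three bins. If it opens three, it opens one for each large item and then one without a large item. Suppose that three consecutive rounds do so. At the end of the $j$th of them, let $Y_j$ be the content of its third bin, and let $P_j$ be the set of non-large items in its first two bins.

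For $j=1,2$, the bin of $Y_j$ receives no large item in the next round. It thus rejects a non-large item only because of C1, and so $P_{j+1}\cup Y_{j+1}\subseteq Y_j$. Hence $P_1,P_2,P_3$ are disjoint, and some item $x$ belongs to all of $Y_1,Y_2,Y_3$.

From now on, ignore items smaller than $x$. Let $\sigma>0$ be the total size of the remaining non-large items. Let $\gamma_i$ be the room of the $i$th large item if this room is at least $x$, and let $\gamma_i=0$ otherwise. If $\gamma_i>0$, then by F1 each of the three bins of this large item holds non-large items of total size greater than $\gamma_i-x$. That total is then also at least $x$, and hence at least $\gamma_i/2$. So $\sigma\ge\frac32(\gamma_1+\gamma_2)$.

Weigh the non-large items by size, and give the $i$th large item weight $\sigma-\gamma_i$. Feasible sets weigh at most $\sigma$. Hence $\lambda\ge3-(\gamma_1+\gamma_2)/\sigma\ge7/3$, a contradiction.

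Therefore $\FFDq(D_q)\le3q-\lfloor q/3\rfloor\le(8q+2)/3$, while $\OPT(D_q)\ge2q$.
\end{proof}

For the rest of the section, assume that Lemma~\ref{lem:exc} does not apply.

\begin{definition}
The \emph{potential} of a bin content $X$ is
\[
\Phi(X)=\min\bigl\{36,\ \max\{s(X),\theta(X)\}\bigr\}.
\]
If $\lambda<3/2$, then $\theta(X)=8$. If $\lambda\ge3/2$, then $\theta(X)=24$ when $X$ has an item greater than $16$, and $\theta(X)=12$ otherwise.
\end{definition}

Consider a round that opens $m$ bins. Let $X$ be the content of the last bin before the round, and let $Y$ be the content of the last bin after it. For the first round, take $X$ to be a fictitious bin filled by one item of size $48$ that is not in $D$. The \emph{charge} of the round is
\[
T=36m+\Phi(Y)-\Phi(X).
\]

\begin{lemma}\label{lem:charge}
Every round has $T\le48\lambda$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:43}]
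The potential starts at $36$ and ends at no less than $8$. Adding the charges gives $36\,\FFDq(D_q)\le48\,\OPT(D_q)+28$. Thus the integer $3\,\FFDq(D_q)-4\,\OPT(D_q)$ is at most $7/3$, and hence at most $2$.
\end{proof}

It remains to prove Lemma~\ref{lem:charge}. This is clear for $m=0$, so let $m\ge1$. Let $x$ now denote the \emph{last} item of $Y$, and stop the round just after $x$ is packed. The new bins are then $B_1,\dots,B_m=Y$. Let $F$ be the set of items added so far in this round to the bin of $X$, and put
\[
g=48-s(X)-s(F),\qquad U=F\cup B_1\cup\dots\cup B_m .
\]
This union is disjoint, all its items are at least $x$, and $s(B_i)>48-x$ for $i<m$. The bin of $X$ rejected every item of the new bins, which gives the following property.
\begin{enumerate}
\item[F3:] If $z$ lies in a new bin and $z\notin X$, then $X$ and the items of $F$ that precede $z$ have total size greater than $48-z$. In particular, $z>g$.
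\end{enumerate}
From $\Phi(X)\ge\min\{36,s(X)\}$ we also get
\begin{equation}\label{eq:X}
36-\Phi(X)\le s(F)+\max\{0,g-12\}.
\end{equation}
When $g>12$, the bin $X$ is not fictitious, $s(X)<36$, and $\Phi(X)\ge s(X)$.

\paragraph{Case (a): $\lambda<3/2$.}
By Proposition~\ref{prop:weight}, every set of at most three items fits. Let $a$ be the largest item of $D$. By \eqref{eq:norm}, $48+a\le V<72$, so $a<24$. By F1, each $B_i$ with $i<m$ has three items that precede all items of later bins. From $s(B_i)\ge3x$ and $s(B_i)>48-x$ we get $s(B_i)>36$. Hence $m\le2$.

\emph{Suppose $m=1$.} Then $T\le64$, so we may assume $\lambda<4/3$. This gives $a<16$, and $D$ has at most three items greater than $12$. If $s(Y)<8$, then $T\le36$. If $s(Y)\ge8$ and $g\le12$, then $T\le s(F)+s(Y)\le V$ by \eqref{eq:X}. If $|Y\setminus X|\le1$, then $T\le36+a<V$.

In the remaining situation, $Y\setminus X$ has two items, and they exceed $g>12$. So $V>60$, and we are done if $s(X)\ge12$. If $s(X)<12$, then by F3 the items of $F$ that precede an item of $Y\setminus X$ have total size greater than $48-16-12=20$. There are at least two of them. This makes four items greater than $12$, a contradiction.

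\emph{Suppose $m=2$.} Put $E=s(B_1)+s(Y)-\Phi(Y)$. If $s(Y)\ge8$, then $E\ge s(B_1)>36$. Otherwise $E>48-8=40$. By \eqref{eq:X},
\[
T\le V-E+\max\{36,24+g\},
\]
so we may assume $g>12$ and $E<24+g$.

If $B_1$ has at most one item greater than $g$, then $Y$ has none. F3 gives $s(X)\ge s(B_1)-a+s(Y)$, and so $T\le72-E+a<V$.

Otherwise $s(B_1)>2g+x$. Averaging this with $s(B_1)>48-x$ gives $s(B_1)>24+g$. Since $E<24+g$, we must have $s(Y)<8$ and $g>16$. At most two items of $D$ exceed $16$, so no item of $F$ exceeds $g$. The set $B_1\cup Y$ does not fit, so it has an item $z\notin X$. As $z>g$, no item of $F$ precedes $z$, and F3 gives $s(X)>48-z>24$. Thus $T<72+8-24=56<48+a\le V$. This settles Case (a).

\paragraph{Assumptions for $\lambda\ge3/2$.}
Now $T\le36m+24$. We are done if $T\le72$, and also if $m\ge2$ and $\lambda\ge m$. We may therefore assume
\begin{equation}\label{eq:assume}
m\ge2,\qquad \lambda<m,\qquad\text{and}\qquad \Phi(Y)>\Phi(X)\ \text{ if } m=2 .
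\end{equation}
In particular, $Y$ has no large item. We claim further that
\begin{equation}\label{eq:noover}
\Phi(Y)\le s(Y)\quad\text{if } m=2 .
\end{equation}
If not, then $\Phi(Y)=24>\Phi(X)$. So $Y$ has an item $z>16$, while $z\notin X$ and $s(X)<24$. By F3, an item of $F$ precedes $z$. By F1, $B_1$ has either one item that does not fit with $z$, or two items that precede $z$. In the second case there are four items greater than $16$. Both cases give $\lambda\ge2$, contrary to \eqref{eq:assume}.

\paragraph{Case (b): $\lambda\ge3/2$ and $x\le12$.}
The definition of $\Phi$ gives
\begin{equation}\label{eq:over}
\Phi(Y)-s(Y)\le12-x<s(B_i)-36\qquad(i<m).
\end{equation}
For every $j\le m$ we then have
\begin{equation}\label{eq:vol}
T\le s(U)+\max\{36,24+g\}-s(B_j).
\end{equation}
For $j=m$, this follows from \eqref{eq:X}, $\Phi(Y)\le36$, and $s(B_i)>36$ for $i<m$. For $j<m$, the new bins other than $B_j$ have total size at least $36(m-2)+\Phi(Y)$, by \eqref{eq:noover} if $m=2$ and by \eqref{eq:over} if $m\ge3$. Now \eqref{eq:X} again gives \eqref{eq:vol}.

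Since $s(U)\le48\lambda$, we may assume that $g>12$ and that $s(B_j)<24+g$ for all $j$. Taking $j=1$ gives $g+x>24$. Call an item \emph{big} if it exceeds $g$, and \emph{medium} if it is big but not large. By F3, all non-big items of the new bins belong to $X$; one of them is $x$. The set $Z=X\cup F$ satisfies
\begin{equation}\label{eq:Z}
s(Z)-x=48-g-x<24 .
\end{equation}
So $Z$ has no large item and at most one big item.

These assumptions leave few shapes for the new bins.
\begin{itemize}
\item Each $B_i$ with $i<m$ has a big item, because $s(B_i)>36>s(X)$.
\item A new bin with two big items has no large item, since its size is below $24+g$. It has no third item either, since $2g+x>24+g$. Call it a \emph{pair bin} and call its items \emph{paired}. As $x\in Y$, the bin $Y$ is not a pair bin.
\item If a new bin has exactly one big item, then by F1 that item fits with no big item of a later bin.
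\end{itemize}
Consequently, no medium item of the new bins fits with a large item of the new bins. Moreover, the new bins hold at most one unpaired medium item. If it exists, we call it $\mu$. It lies in $B_{m-1}$ or $Y$, after all pair bins.

\emph{Subcase (b1): there is no pair bin.} No two big items of the new bins fit together. So $\lambda\ge m-1$, and by \eqref{eq:assume} $Y$ has no big item. Then $Y\subseteq X$ and $\Phi(Y)\le\Phi(X)$, which gives $m\ge3$ and $T\le36m$. We are done unless $m=3$ and $\lambda<9/4$.

In that situation, let $b_i$ be the big item of $B_i$ for $i=1,2$. We have
\[
\Phi(X)\ge s(X)\ge\bigl(s(B_1)-b_1\bigr)+\bigl(s(B_2)-b_2\bigr)+s(Y).
\]
With \eqref{eq:over}, this yields both $T<72+b_2$ and $T<36+b_1+b_2$. If $b_2\le24$, then $T<96\le48\lambda$. Otherwise $b_1$ and $b_2$ are large, and $D$ has no third large item. Since Lemma~\ref{lem:exc} does not apply, $V>48+b_1+b_2>T$.

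In the other two subcases there is a pair bin. Let $\{p,p'\}$ be the last one. By F2, any two paired items have total size at least $p+p'>48-x$, so no third item of $U$ fits with them.

\emph{Subcase (b2): there is a pair bin, and $\mu$ exists and lies in $Y\setminus X$.} In the new bins, give weight $48$ to large items and weight $24$ to medium items. Feasible sets of these items weigh at most $48$, so $\lambda\ge m-\frac12$.

Suppose that some $f\in F$ precedes $\mu$. Then $f$ is the only big item of $Z$, and $s(X)\le48-g-f<24$. By F3, $f$ precedes every medium item of the new bins. So $f$ fits with no large item of the new bins, and $f$ and a paired item leave no space for a third item of $U$. We can therefore give weight $24$ to $f$ as well. This gives $\lambda\ge m$, contrary to \eqref{eq:assume}.

Hence no item of $F$ precedes $\mu$, and F3 gives $s(X)>48-\mu\ge24$. Thus $T<36m+12$, which is at most $48(m-\frac12)$ for $m\ge3$. Let $m=2$. If $X$ contained $p$ or $p'$, then $Y\setminus\{\mu\}\subseteq X$ would give $\Phi(X)\ge\Phi(Y)$, contrary to \eqref{eq:assume}. So $V\ge s(B_1)+s(X)+\mu>36+48>T$.

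\emph{Subcase (b3): there is a pair bin, and (b2) does not apply.} Put $\beta=24+g-p-p'$. Since $g<p\le24$ and $48-x<p+p'<24+g$, we have $0<\beta<x$. Let $z=\mu$ if $\mu$ exists and lies in $B_{m-1}$, and let $z=x$ otherwise. Weigh the items of $U$ by size, then add $\beta$ to the weights of $p$ and $p'$ and subtract $\beta$ from the weight of $z$. By \eqref{eq:vol}, the total weight $s(U)+\beta$ is at least $T$. Both $p$ and $p'$ exceed $g$, so each of them weighs less than $24$.

We check that every feasible $P\subseteq U$ weighs at most $48$. This is clear if $P$ contains neither $p$ nor $p'$. If $P$ has two paired items, it has nothing else, and the claim holds. So assume that $p$ or $p'$ is the only paired item of $P$, and let $R$ be the rest of $P$.

If $z\in R$, the weight of $P$ equals its size. If $z\notin R$, then $R\subseteq Z$, and $R$ omits an item of $Z$ of size at least $x$. For $z=x$ this item is $x$. For $z=\mu$ it is an item of $(B_{m-1}\setminus\{\mu\})\cup\{x\}$, because this set does not fit with $\mu$ and $p,p'\ge\mu$. By \eqref{eq:Z}, $s(R)<24$, so $P$ weighs less than $48$. Proposition~\ref{prop:weight} gives $T\le48\lambda$, which settles Case (b).

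\paragraph{Case (c): $\lambda\ge3/2$ and $x>12$.}
A feasible subset of $U$ has at most three items, and at most two if one of them is large. First we note that
\begin{equation}\label{eq:For}
F\ne\emptyset\quad\text{or}\quad s(X)>24 .
\end{equation}
Otherwise F3 puts all non-large items of the new bins in $X$, so $x$ is the only one. Then $x$ and the $m-1$ large items of the new bins give $\lambda\ge m$.

Below we choose weights $W$ in $[12,24]$ for the non-large items of $U$. A large item always weighs $48$ minus the largest weight of an item of $U$ that fits with it, or $48$ if there is none. Each $L$-bin among the new bins then weighs at least $36$. We have $T\le W(U)$ as soon as
\begin{equation}\label{eq:surplus}
\sum_{i<m}\bigl(W(B_i)-36\bigr)\ \ge\ \Delta_X+\Delta_Y,
\end{equation}
where $\Delta_X=36-\Phi(X)-W(F)$ and $\Delta_Y=\Phi(Y)-W(Y)$. By \eqref{eq:For}, $\Delta_X\le12$. Let $y$ be the first item of $Y$.

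\emph{Subcase (c1): no feasible triple in $U$ has two items of size at least $y$.} Give a non-large item weight $24$ if it is at least $y$, and $12$ otherwise. Feasible sets weigh at most $48$.

Each $B_i$ with $i<m$ weighs at least $48$. Without a large item, this follows from F2. If its large item fits with $y$, then by F1 the bin has a second item of weight $24$. Otherwise its large item weighs at least $36$, and it weighs $48$ if it is alone. Also $\Delta_Y\le0$, since $W(Y)=24\ge\Phi(Y)$ if $|Y|=1$ and $W(Y)\ge36$ otherwise. So \eqref{eq:surplus} holds.

From now on, $U$ has a feasible triple $t_1\ge t_2\ge t_3$ with $t_2\ge y$. Then
\[
y\le t_2<18,\qquad x\le16,\qquad y+x\le32,\qquad 2y+x\le48,
\]
and hence $\Phi(Y)\le\min\{16|Y|,36\}$. Let $k$ be the number of bins $B_i$, $i<m$, that consist of exactly two non-large items. The other bins $B_i$, $i<m$, are $L$-bins or have three items.

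\emph{Subcase (c2): $k\ge2$.} Give weight $24$ to the items of these $k$ bins and weight $12$ to the other non-large items. By F2, two items of these bins have total size greater than $48-x$. So feasible sets weigh at most $48$. The left side of \eqref{eq:surplus} is at least $24$, and the right side is at most $12+8$.

\emph{Subcase (c3): $k\le1$ and $k<m-1$.} Give weight $16$ to all non-large items. Feasible sets weigh at most $48$. Among $B_1,\dots,B_{m-1}$, exactly $k$ bins weigh $32$ and the others weigh $48$. So the left side of \eqref{eq:surplus} is at least $8$.

We have $\Delta_Y\le0$, and $\Delta_X\le8$ if $F\ne\emptyset$ or $g\le20$. If $F=\emptyset$ and $g>20$, then F3 gives $Y\cup\{t_2,t_3\}\subseteq X$. In that event
\[
\Delta_X+\Delta_Y=36+\Phi(Y)-\Phi(X)-16|Y|
\]
is at most $4$ for $|Y|\ge2$, and at most $20+x-2x<8$ for $|Y|=1$. So \eqref{eq:surplus} holds.

\emph{Subcase (c4): $m=2$ and $k=1$.} Write $B_1=\{p,p'\}$ with $p\ge p'$. Then $p>16$, because $p+p'+x>48$. If $\Phi(X)<24$, then $p\notin X$ and $s(X)<24$, so by F3 some $f\in F$ precedes $p$. No three of $f,p,p',x$ fit together, which gives $\lambda\ge2$. By \eqref{eq:assume} we therefore have $\Phi(Y)>\Phi(X)\ge24$, and so $|Y|\ge2$. Also $16|U|\le48\lambda<96$, so $|U|\le5$.

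If $F\ne\emptyset$, then $|Y|=2$ and $|U|=5$. Thus $T\le72+32-24=80\le48\lambda$. If $F=\emptyset$, then $Y\not\subseteq X$ and F3 give $s(X)>48-y\ge\max\{30,y+x\}$. Now $\Phi(Y)>\Phi(X)$ forces $|Y|=3$. Again $|U|=5$, and $T<72+36-30<80\le48\lambda$.

This completes the proofs of Lemma~\ref{lem:charge} and Theorem~\ref{thm:43}.

\section{$\FFDq$ Lower Bounds}\label{sec:lower}

Constraint C1 can make a bin unusable when it is only about half full. The following instances produce one such bin in every round.

\begin{theorem}\label{thm:lower}
Let $q\ge1$ and $S=2q$. Let $D$ consist of two items of size $q$ followed by $q+1$ unit items. Then $\FFDq(D_q)=2q$ and $\OPT(D_q)=\lfloor3q/2\rfloor+1$.
\end{theorem}
\begin{proof}
The first round fills one bin with the first two items and puts all the unit items in a second bin. That bin has free space $q-1$, which is too little for the first two items, and C1 excludes the others. Neither bin is used again, so every round repeats the first.

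For a better packing, take $q+1$ bins and put all unit items except the $i$th into the $i$th bin. Each unit item now occurs $q$ times, and each bin has free space $q$. Add the first item to $\lceil q/2\rceil$ of these bins and the second item to $\lceil q/2\rceil$ others. Then use $\lfloor q/2\rfloor$ further bins that hold both items. This takes $\lfloor3q/2\rfloor+1$ bins, which equals the lower bound $\lceil q\,s(D)/S\rceil=\lceil(3q+1)/2\rceil$.
\end{proof}

\begin{example}
For $q=9$ we have $S=18$, two items of size $9$ and ten of size $1$. Here $\FFDq(D_q)=18$ and $\OPT(D_q)=14$. Since $\frac{11}{9}\cdot14+\frac69=\frac{160}{9}<18$, conjecture \eqref{eq:conj} is false.
\end{example}

\begin{corollary}\label{cor:tight}
\leavevmode
\begin{enumerate}
\item[(i)] For each fixed $q$, the asymptotic approximation ratio of $\FFDq$ is $11/9$.
\item[(ii)] When $q$ is part of the input, this ratio is $4/3$.
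\item[(iii)] If $c$ and $C$ are constants such that $\FFDq(D_q)\le\frac{11}{9}\OPT(D_q)+cq+C$ on all instances, then $c\ge1/6$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Theorems~\ref{thm:119} and~\ref{thm:43}. The instances of Theorem~\ref{thm:lower} satisfy
\[
\FFDq(D_q)\ge\tfrac43\OPT(D_q)-\tfrac43
\quad\text{and}\quad
\FFDq(D_q)\ge\tfrac{11}{9}\OPT(D_q)+\tfrac q6-\tfrac{11}{9},
\]
which proves (ii) and (iii).

For (i) we use Johnson's example \cite{Joh73,JDU74}. Let $S=100$. Take $6n$ items of each of the sizes $51$, $27$ and $26$, and $12n$ items of size $23$. They fill $6n$ bins $\{51,26,23\}$ and $3n$ bins $\{27,27,23,23\}$ exactly, so $\OPT(D_q)=9nq$. The first round of $\FFDq$ opens $6n$ bins $\{51,27\}$, then $2n$ bins $\{26,26,26\}$, then $3n$ bins $\{23,23,23,23\}$. None of them has space for another item, so $\FFDq(D_q)=11nq$.
\end{proof}

\section{Conclusion}\label{sec:concl}

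The $11/9$ bound for $\FFDq$ holds on all instances with additive term $\frac{43}{36}q$, and no additive term of smaller order in $q$ is possible. If the additive term must be independent of $q$, the best factor is $4/3$, and the constant $2/3$ suffices.

We have not determined the best coefficient of $q$ in the $11/9$ bound. It lies between $1/6$ and $43/36$. Combining the weights of Section~\ref{sec:119} with a potential like that of Section~\ref{sec:43} may narrow this range.

\end{document}
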